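# The Limits of Line Search in Projection-free Online Learning over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Over strongly convex sets, online Frank-Wolfe (OFW) with line search has regret $O(T^{2/3})$ for convex losses, and its strongly convex variant has regret $O(\sqrt T)$. We ask whether line search is the right step-size for these algorithms, and show that it is polynomially suboptimal on *every* strongly convex set of dimension at least two. First, both bounds are tight on each such set, even for linear and quadratic losses. Second, a step-size rule based on the silver ratio improves them to $O(T^{0.6591})$ and $O(T^{0.4827})$. We also study descent rules, which never increase the surrogate loss. On every convex body of dimension at least two, every descent rule has worst-case regret $\widetilde\Omega(T^{5/8})$ and $\widetilde\Omega(T^{2/5})$ in the two settings. On smooth strongly convex sets, both exponents are attained by a rule that uses line search only occasionally.

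## Introduction

In online convex optimization, a player picks $x_t$ from a convex set $\mathcal K$ and then observes a convex loss $f_t$. Performance over $T$ rounds is measured by
$$\mathrm{Reg}(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$
Projected gradient methods have optimal regret, but projections can be expensive. Online Frank-Wolfe (Hazan and Kale 2012; Hazan 2016) instead takes one Frank-Wolfe (FW) step per round on a quadratic surrogate loss, and has regret $O(T^{3/4})$.

Wan and Zhang (2021) chose the size of this step by line search. Over strongly convex sets they obtained regret $O(T^{2/3})$, and $O(\sqrt T)$ for strongly convex losses with a variant called SC-OFW. Line search looks hard to improve, since no other step-size decreases the surrogate more. We therefore ask: *is line search the right step-size for OFW, and how much can be gained by changing the step-size alone?*

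Table 1 summarizes the answers. Our starting point is that, for linear and isotropic quadratic losses, the regret is at least the *total decrease* of the surrogate achieved by the FW steps. An adversary thus profits whenever the player falls behind the minimizer of the surrogate and later catches up. Near the boundary, line search can be kept in a slow zigzag, so this can be made to happen repeatedly. Shorter steps suppress the zigzag and make room for long steps.

| Step-size rule | Condition on $\mathcal K$ | OFW | SC-OFW |
|---|---|---|---|
| Line search (Wan and Zhang 2021) | strongly convex | $O(T^{2/3})$ | $O(\sqrt T)$ |
| Line search (Theorem 1) | strongly convex | $\Omega(T^{2/3})$ | $\Omega(\sqrt T)$ |
| Any descent rule (Theorem 2) | none | $\widetilde\Omega(T^{5/8})$ | $\widetilde\Omega(T^{2/5})$ |
| Occasional line search, a descent rule (Theorem 3) | smooth, strongly convex | $\widetilde O(T^{5/8})$ | $\widetilde O(T^{2/5})$ |
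| Silver steps (Theorem 4) | strongly convex | $O(T^{0.6591})$ | $O(T^{0.4827})$ |

*Table 1: Worst-case regret. Each lower bound holds on every fixed convex body of dimension at least two that meets the stated condition.*

## Related Work

On general convex sets, Kretzu and Garber (2021) and Wan and Zhang (2021) obtained $O(T^{2/3})$ regret for strongly convex losses. For convex losses, Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) proved $\Omega(T^{3/4})$ lower bounds for linear-oracle algorithms. Those bounds take the worst case over sets and dimensions, and do not apply to a fixed strongly convex set.

On strongly convex sets, Mhammedi (2022) obtained $\widetilde O(\sqrt T)$ regret for convex losses with two oracle calls per round, by combining follow-the-leader with parameter-free learning and sleeping experts. Our upper bounds for convex losses concern OFW itself and do not improve on that rate. Theorem 2 shows that OFW cannot reach it with any descent rule.

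Offline, Garber and Hazan (2015) proved an $O(t^{-2})$ rate for FW with line search. The closest work to Theorem 1 is that of Halbey et al. (2026), who showed that this rate is tight on balls and, by affine invariance, on ellipsoids. We borrow their idea of building a slow trajectory backwards. In place of their explicit recurrence, we use a geometric construction that works on every strongly convex set. Faster offline rates are known for methods that change the queried direction (Grimmer and Liu 2026; Pokutta 2026). Wirth, Kerdreux, and Pokutta (2023) showed that open-loop steps can beat line search in other offline settings.

Theorem 4 builds on the silver step-sizes of Altschuler and Parrilo (2025) for gradient descent, and on the recursive composition of schedules (Zhang and Jiang 2024; Grimmer, Shu, and Wang 2024). We bring these ideas to FW through its duality with subgradient methods (Bach 2015), and prove the perturbed inequality that a changing objective requires.

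## Main Results

After the preliminaries, we treat line search, then general descent rules, and finally silver steps.

### Preliminaries

Throughout, $\mathcal K\subset\mathbb R^d$ is compact and convex, with nonempty interior, diameter $D$ and $d\ge2$. The norm is Euclidean, $B(x,r)$ is a closed ball, and $\Pi$ is the projection onto $\mathcal K$. A *normal* at $v\in\partial\mathcal K$ is a unit vector $n$ such that $\langle n,v-x\rangle\ge0$ for all $x\in\mathcal K$.

**Definition 1.** $\mathcal K$ is *$\alpha$-strongly convex* if it contains the ball of radius $\theta(1-\theta)\frac\alpha2\|x-v\|^2$ around $\theta x+(1-\theta)v$, for all $x,v\in\mathcal K$ and $\theta\in[0,1]$. We write $R=1/\alpha$.

Testing this ball against a normal $n$ at $v$ and letting $\theta\to0$ gives
$$\langle n,v-x\rangle\ge\frac{\|v-x\|^2}{2R}\qquad\text{for all }x\in\mathcal K.\tag{1}$$
Hence $D\le2R$, and every nonzero linear function has a unique maximizer over $\mathcal K$.

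**Definition 2.** $\mathcal K$ is *$r$-smooth* if $B(v-rn,r)\subseteq\mathcal K$ for every $v\in\partial\mathcal K$ and every normal $n$ at $v$.

Ellipsoids are smooth and strongly convex. The $\ell_p$ balls with $1<p<2$ are strongly convex but not smooth in this sense.

**Assumption 1.** Each $f_t$ is $\lambda$-strongly convex, where $\lambda\ge0$, and the observed subgradient $g_t\in\partial f_t(x_t)$ satisfies $\|g_t\|\le G$.

The two algorithms of Wan and Zhang (2021) can be written together, with the step-size left open.

> **Algorithm 1** (OFW if $\lambda=0$, SC-OFW if $\lambda>0$)
>
> Choose $x_1\in\mathcal K$. Let $F_0(x)=\|x-x_1\|^2/\eta$ for OFW, and $F_0=0$ for SC-OFW. For $t=1,\dots,T$:
>
> 1. Set $F_t=F_{t-1}+\tilde f_t$, where $\tilde f_t(x)=\langle g_t,x-x_t\rangle+\frac\lambda2\|x-x_t\|^2$.
> 2. Compute $v_t\in\arg\min_{v\in\mathcal K}\langle\nabla F_t(x_t),v\rangle$.
> 3. Choose $\sigma_t\in[0,1]$ and set $x_{t+1}=x_t+\sigma_t(v_t-x_t)$.

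Up to an additive constant, $F_t(x)=a_t\|x-y_t\|^2$, where for OFW and SC-OFW respectively
$$a_t=\frac1\eta,\quad y_t=x_1-\frac\eta2\sum_{i\le t}g_i,\qquad\text{and}\qquad a_t=\frac{\lambda t}2,\quad y_t=\frac1t\sum_{i\le t}\Big(x_i-\frac{g_i}\lambda\Big).\tag{2}$$
We call $y_t$ the *target*. Put $p_t=y_t-x_t$, $w_t=v_t-x_t$ and $\gamma_t=\langle p_t,w_t\rangle$, and note that $v_t$ maximizes $\langle p_t,\cdot\rangle$. The *progress* in round $t$ is
$$\pi_t=\|y_t-x_t\|^2-\|y_t-x_{t+1}\|^2=2\sigma_t\gamma_t-\sigma_t^2\|w_t\|^2.\tag{3}$$
Line search maximizes it by taking $\sigma_t=\min\{1,\gamma_t/\|w_t\|^2\}$, with $\sigma_t=0$ if $w_t=0$.

**Definition 3.** A *descent rule* is a deterministic way of choosing $\sigma_t$ such that $\pi_t\ge0$ always holds. It may use the whole history, all parameters, and complete knowledge of $\mathcal K$. Ties in the choice of $v_t$ are broken in any deterministic way.

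We measure the *error* by
$$s(x,y)=\sqrt{\|y-x\|^2-\mathrm{dist}(y,\mathcal K)^2},\qquad s_t=s(x_t,y_t).$$
The optimality of $\Pi(y)$ and the convexity of the squared norm give, for $x\in\mathcal K$,
$$\|x-\Pi(y)\|\le s(x,y)\le\|y-x\|,\qquad s_t^2\le2\gamma_t.\tag{4}$$
Moreover, $s$ is 1-Lipschitz in $y$, because $\nabla_y s^2=2(\Pi(y)-x)$ has norm at most $2s$.

Our lemmas concern a *game with speed $\delta$*. In each round the adversary sees $x_t$ and picks $y_t$ with $\|y_t-y_{t-1}\|\le\delta$, and the player then takes its FW step. The game is *at rest at $z$* if $y_{t-1}=x_t=z$.

All lower bounds use *simple losses*. For OFW these are linear. For SC-OFW they have the form $\frac\lambda2\|x-z_t\|^2$, and we assume $G\ge3\lambda D$. In both cases they are $G$-Lipschitz on $\mathcal K$. Hidden constants, and the meaning of "large $T$", depend only on $G,\lambda,D,R$ and an inner radius $r$ of $\mathcal K$. They have no further dependence on $d$.

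### Lower Bounds for Line Search

We first show that line search can be forced to make substantial progress indefinitely.

**Lemma 1.** Let $\mathcal K$ be strongly convex and let the player use line search. There are $b\in\partial\mathcal K$ and $c,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $N\ge1/(c\sqrt\delta)$. Starting at rest at $b$, an adversary with speed $\delta$ can force
$$\sum_{t=1}^N\pi_t\ge cN\delta^{3/2},$$
while keeping the target within distance $D$ of $\mathcal K$.

**Theorem 1.** Let $\mathcal K$ be any strongly convex set and let $T$ be large. For every $x_1\in\mathcal K$ and every $\eta>0$, there are simple losses on which OFW with line search has regret $\Omega(T^{2/3})$. For every $x_1\in\mathcal K$, there are simple losses on which SC-OFW with line search has regret $\Omega(\sqrt T)$.

Theorems 1 and 2 of Wan and Zhang (2021) are therefore tight in $T$ on each such set. They asked whether smooth losses improve the regret of their algorithms. Since simple losses are smooth, the answer for line search is no.

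### The Optimal Exponents for Descent Rules

A weaker obstruction applies to all descent rules and all sets.

**Lemma 2.** For every $\mathcal K$ there is $c>0$, and for every $\delta>0$ there is a *home* point in $\mathcal K$, such that the following holds for every descent rule and $N\ge(1+\delta^{-2/5})/c$. If $y_0$ is the home point and $x_1\in\mathcal K$ is arbitrary, an adversary with speed $\delta$ can force
$$\sum_{t=1}^N\pi_t+s(x_{N+1},y_N)^2\ge\frac{cN\delta\min\{1,\delta^{3/5}\}}{1+\ln N}.$$

**Theorem 2.** Let $\mathcal K$ be arbitrary and let $T$ be large. For every descent rule, every $x_1$ and every $\eta$, the worst-case regret on simple losses is $\Omega((T/\log T)^{5/8})$ for OFW and $\Omega(T^{2/5}/\log T)$ for SC-OFW.

For the upper bounds, we divide time into *epochs*, each with a bound $\delta$ on the speed of the target. OFW has a single epoch, with $\delta=\eta G/2$. For SC-OFW, let $\Lambda=D+2G/\lambda$. By (2), $\|p_t\|\le\Lambda$ and $\|y_t-y_{t-1}\|\le\Lambda/t$. So we let the rounds $2^j\le t<2^{j+1}$ form an epoch with $\delta=\Lambda2^{-j}$.

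On a strongly convex and $r$-smooth set, put $A=48R^2/r$ and define *occasional line search* by
$$\sigma_t=\begin{cases}\text{the line search step}&\text{if }\|p_t\|\|w_t\|\le\max\{2\gamma_t,A\delta\},\\[2pt] \|p_t\|/(\|p_t\|+2R)&\text{otherwise.}\end{cases}\tag{5}$$
We call the second kind of step *damped*. Steps of this order appear in the analysis of Garber and Hazan (2015). Here they serve to shorten $w_t$ until line search becomes effective.

**Lemma 3.** Rule (5) is a descent rule. Let $k=1+\lceil24(R/r)\ln T\rceil$ and $\epsilon=\max\{16k\delta,(16kA^2\delta^3)^{1/5}\}$. In each epoch, with its rounds renumbered $1,\dots,N$,
$$\sum_{t=1}^Ns_t\le6\epsilon N+\frac{\epsilon s_1}\delta.\tag{6}$$

**Theorem 3.** Let $\mathcal K$ be smooth and strongly convex. With rule (5), OFW with $\eta=DT^{-5/8}/G$ has regret $O(T^{5/8}\log^{1/5}T)$, and SC-OFW has regret $O(T^{2/5}\log^{1/5}T)$.

By Theorems 2 and 3, the optimal exponents for descent rules are $5/8$ and $2/5$ on every smooth strongly convex set.

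### Silver Steps for General Strongly Convex Sets

Without smoothness, we use a schedule whose long steps need not be descent steps. Let $\rho=1+\sqrt2$ and $\beta=\log_2\rho\approx1.2716$. In an epoch with $\delta>R/256$, set $\sigma_t=0$. In any other epoch, let $k\ge2$ be the largest power of two with $k^{4+3\beta}\le R/\delta$, and put
$$\epsilon=9\sqrt{R\delta k^{1-\beta}},\qquad\tau=\frac\epsilon{\epsilon+2R}.\tag{7}$$
Cut the epoch into blocks of $k$ rounds. A round is *active* if $\|p_t\|\ge\epsilon$ in that round and in all earlier rounds of its block. In the $i$-th round of a block, the *silver rule* takes the step-size

- $0$, if the round is not active;
- $\tau$, if it is active and $i$ is odd;
- $\tau\rho^{\nu-2}$, if it is active and $i$ is an odd multiple of $2^\nu$ with $\nu\ge1$.

**Lemma 4.** Let $\mathcal K$ be strongly convex. In each epoch with $\delta\le R/256$, the silver rule satisfies (6) with $\epsilon$ as in (7).

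**Theorem 4.** Let $\mathcal K$ be strongly convex and let $\omega=\frac{3+4\beta}{8+6\beta}\approx0.51737$. With the silver rule, OFW with $\eta=DT^{-1/(1+\omega)}/G$ has regret $O(T^{1/(1+\omega)})=O(T^{0.6591})$, and SC-OFW has regret $O(T^{1-\omega})=O(T^{0.4827})$.

The gain is small, and we do not claim that these exponents are optimal. With Theorem 1, it shows that line search loses a polynomial factor on every strongly convex set. The same separation holds offline.

**Corollary 1.** Let $\mathcal K$ be strongly convex, and apply FW to $\min_{x\in\mathcal K}\|x-y\|^2$. For some $y$ and $x_1$, line search has objective gap $\Omega(t^{-2})$ at every step $t$. For all $y$ and $x_1$, silver steps achieve gap $O(t^{-2\beta})=O(t^{-2.54})$ within $t$ steps, with a constant that may depend on the initial gap.

## Theoretical Analysis

We first relate the regret to the game. We then prove the four theorems and Lemmas 1 and 2. The remaining proofs are in the appendix.

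### Regret, Progress and Error

Since $\tilde f_t(x_t)=0$, we have $F_t(x_{t+1})=F_{t-1}(x_t)-a_t\pi_t$. Therefore
$$\min_{\mathcal K}F_T=-\sum_{t=1}^Ta_t\pi_t-a_Ts(x_{T+1},y_T)^2.$$
For simple losses, $\tilde f_t=f_t-f_t(x_t)$. As $F_0\ge0$, it follows that
$$\mathrm{Reg}(T)\ge-\min_{\mathcal K}F_T=\sum_{t=1}^Ta_t\pi_t+a_Ts(x_{T+1},y_T)^2.\tag{8}$$

In the other direction, we use the be-the-leader argument (Kalai and Vempala 2005). The minimizer of $F_t$ over $\mathcal K$ is $\Pi(y_t)$, so (4) gives
$$\min_{\mathcal K}F_t\ge\min_{\mathcal K}F_{t-1}+\tilde f_t(\Pi(y_t))\ge\min_{\mathcal K}F_{t-1}-Gs_t.$$
Assumption 1 gives $f_t(x_t)-f_t(x)\le-\tilde f_t(x)$. Hence, for all admissible losses and any step-sizes,
$$\mathrm{Reg}(T)\le\max_{\mathcal K}F_0+G\sum_{t=1}^Ts_t.\tag{9}$$

### Proofs of Theorems 1 and 2

**OFW.** With linear losses, the adversary plays the game with speed $\delta=\eta G/2$, starting at rest at $x_1$. The weights in (8) are $a_t=G/(2\delta)$.

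Under any descent rule, $\|y_t-x_{t+1}\|\le t\delta$, and so $\|x_{t+1}-x_1\|\le2t\delta$. Choose $x^*\in\mathcal K$ with $\|x_1-x^*\|\ge D/2$, and let $u$ be the unit vector along $x_1-x^*$. Use the loss $G\langle u,x\rangle$ in the first $\min\{T,\lceil D/(8\delta)\rceil\}$ rounds, and zero afterwards. Each of these rounds costs at least $GD/4$ relative to $x^*$. Thus the worst-case regret is
$$\Omega(\min\{T,1/\delta\}).\tag{10}$$

If $\delta\ge T^{-2/3}$, the adversary can instead move the target home in $\lceil D/\delta\rceil\le T/2$ rounds and apply Lemma 2 to the remaining rounds. By (8), the regret is then
$$\Omega\big(T\min\{1,\delta^{3/5}\}/\log T\big).\tag{11}$$
Theorem 2 follows by using (10) for $\delta\le(\ln T/T)^{5/8}$ and (11) otherwise.

For Theorem 1, use (10) if $\delta\le T^{-2/3}$ and (11) if $\delta>\delta_0$. The remaining case needs a way to position the player. Fix a ball $B(o,r)\subseteq\mathcal K$ that touches $\partial\mathcal K$.

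**Lemma 5.** Let $\mathcal K$ be strongly convex and let the player use line search. Suppose that $z,z'\in\mathcal K$ lie on a line meeting $B(o,r/2)$. An adversary with speed $\delta$ can go from rest at $z$ to rest at $z'$ in at most $2+4D\|z-z'\|/(r\delta)$ rounds, keeping the target within distance $\delta/2$ of $\mathcal K$.

*Proof.* Assume $z\ne z'$, and let $u$ be the unit vector along $z'-z$. Let $v$ be the last point of $\mathcal K$ on the line in direction $u$, and let $n$ be a normal at $v$. The line contains a point $z''$ with $B(z'',r/2)\subseteq\mathcal K$. Hence $r/2\le\langle n,v-z''\rangle\le D\langle n,u\rangle$.

Play $y_t=x_t+hn$ with $0<h\le\delta/2$. Then $v_t=v$, and line search advances by $h\langle n,u\rangle$ along $u$, provided this does not pass $v$. Use $h=\delta/2$ except in the last step, where $h$ is chosen to land on $z'$. One further round puts the target at $z'$. All moves are legal, since both $y_{t-1}$ and $y_t$ are within $\delta/2$ of $x_t$. ∎

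For $T^{-2/3}<\delta\le\delta_0$, Lemma 5 takes the game from $x_1$ to $o$ and then to $b$ in $O(1/\delta)\le T/2$ rounds. Lemma 1 and (8) now give regret $\Omega(T\sqrt\delta)=\Omega(T^{2/3})$.

**SC-OFW.** For the losses $\frac\lambda2\|x-z_t\|^2$, the target $y_t$ is the mean of $z_1,\dots,z_t$. Any sequence of targets is thus realized by $z_1=y_1$ and $z_t=y_{t-1}+t(y_t-y_{t-1})$. If the targets stay within distance $D$ of $\mathcal K$ and $\|y_t-y_{t-1}\|\le D/t$, these losses are $3\lambda D$-Lipschitz on $\mathcal K$. In the last $\lfloor T/2\rfloor$ rounds we have $a_t\ge\lambda T/4$, and there we use the speed $\delta=D/T$.

For Theorem 2, keep the target at home until these rounds, and then apply Lemma 2. The target travels at most $T\delta=D$, and (8) gives regret $\Omega(T^2\delta^{8/5}/\log T)=\Omega(T^{2/5}/\log T)$.

For Theorem 1, take $y_1=x_1$. In the rounds $2^j<t\le2^{j+1}$, the speed $D2^{-j-1}$ is available. For each $j\ge2$, Lemma 5 therefore moves the rest point by any distance up to $r/16$ along the path from $x_1$ through $o$ to $b$. So the game is at rest at $b$ after $O(1)$ rounds. Wait there, and apply Lemma 1 in the last $\lfloor T/2\rfloor$ rounds. By (8), the regret is $\Omega(T^2\delta^{3/2})=\Omega(\sqrt T)$. ∎

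### Proofs of Theorems 3 and 4

Write $\epsilon(\delta)$ for the parameter in Lemma 3 or Lemma 4. For OFW we have $s_1\le\delta$, so (6) and (9) give
$$\mathrm{Reg}(T)\le D^2/\eta+7GT\,\epsilon(\eta G/2).$$
For SC-OFW, epoch $j$ has at most $2^j$ rounds and begins with error at most $\Lambda=2^j\delta$. Hence
$$\mathrm{Reg}(T)\le O(1)+7G\sum_j2^j\epsilon(\Lambda2^{-j}),$$
where $j\le\log_2T$ ranges over the epochs covered by the lemma, and $O(1)$ accounts for the others. In Lemma 3, $\epsilon(\delta)=O(\delta\log T+\delta^{3/5}\log^{1/5}T)$. In Lemma 4, $k>\frac12(R/\delta)^{1/(4+3\beta)}$, so $\epsilon(\delta)=O(\delta^\omega)$. Substituting these bounds proves both theorems. ∎

### Proof of Lemma 1

Let $b$ be a point where $B(o,r)$ touches $\partial\mathcal K$. Translate so that $b=0$ and $o=-re$ for a unit vector $e$. Then $e$ is the normal at $0$. If $n$ is a normal at $v$, then $o+rn\in\mathcal K$ and $\langle e,v\rangle\le0$ imply
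$$\tfrac r2\|n-e\|^2=\langle n,o+rn\rangle\le\langle n,v\rangle\le\|n-e\|\,\|v\|.$$
Therefore, even without strong convexity,
$$\|n-e\|\le2\|v\|/r,\qquad\langle n,v\rangle\le2\|v\|^2/r.\tag{12}$$

The main step is to run line search backwards. Note that $r\le R$, and let $\ell_0=r^2/(64R)$. For $0<\ell\le\ell_0$, put
$$\theta=\frac{4\sqrt{R\ell}}r\le\frac12,\qquad X_\ell=\{x:\|x\|\le\ell,\ \langle e,x\rangle\le-\ell/5\}.$$
Every $x\in X_\ell$ satisfies $\|x-o\|^2\le r^2-2r\ell/5+\ell^2\le(r-\ell/10)^2$. Thus $B(x,\ell/10)\subseteq\mathcal K$.

**Lemma 6.** Let $x'\in X_\ell$ and $y=x'+Qn'$, where $Q>0$ and $n'$ is a unit vector with $\|n'-e\|\le\theta$. There are a unit vector $n$ and a number $P$ such that
$$\|n-e\|\le\theta,\qquad Q\le P\le(1+4\theta^2)Q,\qquad P^2-Q^2\ge\frac{P^2\ell}{200R}.$$
Moreover, if $x=y-Pn$ lies in $\mathcal K$, a line search step with target $y$ takes $x$ to $x'$.

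*Proof.* Let $H$ be the hyperplane through $x'$ orthogonal to $n'$. Since $d\ge2$, it meets $\partial\mathcal K$. Let $v=x'+hu$, with $\|u\|=1$ and $h>0$, be a point of $H\cap\partial\mathcal K$ *nearest* to $x'$. Then $H\cap B(x',h)\subseteq\mathcal K$. Let $n$ be a normal at $v$.

Apply (1) at the origin to the two points $x'\pm hu$ and average. This gives $\|x'\|^2+h^2\le2R\ell$. Hence $\|v\|\le2\sqrt{R\ell}$, and (12) yields $\|n-e\|\le\theta$.

Since $v$ maximizes $\langle n,\cdot\rangle$ over $H\cap B(x',h)$, we can write $n=\cos\phi\,n'+\sin\phi\,u$. Here
$$\cos\phi=1-\tfrac12\|n-n'\|^2\ge1-2\theta^2,\qquad h\sin\phi=\langle n,v-x'\rangle\ge\ell/10.$$
So $\sin^2\phi\ge\ell/(200R)$, and $P=Q/\cos\phi$ satisfies the stated inequalities.

Finally, $x=x'-P\sin\phi\,u$. At $x$ the oracle returns $v$, the point $x'$ lies on the segment $[x,v]$, and $y-x'$ is orthogonal to that segment. Hence line search stops at $x'$. ∎

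Put $\epsilon=r\sqrt{\delta/(640R)}$ and $\ell=5\epsilon$, so that $4\theta^2\epsilon=\delta/2$. Choose $\delta_0$ small enough that $\ell\le\ell_0$ and $\delta\le\epsilon/4$ whenever $\delta\le\delta_0$.

**Backward construction.** Start with $x^0=-2\epsilon e$, $y^0=-\epsilon e$, $n^0=e$ and $Q_0=\epsilon$. Given $y^j=x^j+Q_jn^j$, apply Lemma 6 to obtain $n^{j+1}$ and $P_j$, and set $x^{j+1}=y^j-P_jn^{j+1}$. If $P_j\le\delta$, stop and put $m=j$. Otherwise set
$$y^{j+1}=y^j-\delta n^{j+1},\qquad Q_{j+1}=P_j-\delta.$$

By induction, $\epsilon-j\delta\le Q_j\le\epsilon-j\delta/2$ and $P_j\le Q_j+\delta/2$. Since $Q_j>0$, every index reached satisfies $j\delta<2\epsilon$. Thus $\|y^j\|\le3\epsilon$ and $\|x^{j+1}\|\le5\epsilon$. Also $\langle e,x^{j+1}\rangle\le-\epsilon$, because $\langle e,n^i\rangle>0$ for all $i$. So $x^{j+1}\in X_\ell$, every application of Lemma 6 is valid, and $m<2\epsilon/\delta$.

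**Forward run.** From rest at $x^{m+1}$, the targets $y^m,\dots,y^0$ are legal and produce the decisions $x^m,\dots,x^0$. For $j\le\epsilon/(2\delta)$ we have $P_j\ge\epsilon/2>\delta$. Hence at least $\epsilon/(2\delta)$ of these rounds have progress $P_j^2-Q_j^2\ge\epsilon^3/(160R)$.

**Repetition.** After the run, move the target toward the current decision by $\delta$ in each round, or onto it if it is closer. Line search never increases their distance, which starts at $\epsilon$. So within $\lceil\epsilon/\delta\rceil$ rounds the game is at rest at a point of norm at most $2\epsilon$.

Let $q=-10\epsilon e$. For any $z$ with $\|z\|\le5\epsilon$, the line through $q$ and $z$ contains $o+(1-\frac r{10\epsilon})z\in B(o,r/2)$. By Lemma 5, the adversary can therefore go from the new rest point, or from $b$, via $q$ to $x^{m+1}$ in $O(\epsilon/\delta)$ rounds.

We obtain a repeatable cycle of $O(\epsilon/\delta)=O(\delta^{-1/2})$ rounds with average progress $\Omega(\epsilon^3)=\Omega(\delta^{3/2})$. As progress is never negative, the lemma follows. ∎

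### Proof of Lemma 2

We keep the coordinates of (12). Write $P_i=\|p_i\|$ and $E_i=P_i-\mathrm{dist}(y_i,\mathcal K)$. For a sufficiently small constant $\delta_1$, choose the parameters as follows.

- If $\delta\le\delta_1$, let $\epsilon=r^{2/5}\delta^{3/5}/12$ and $m=\lceil8\epsilon/\delta\rceil+1$, and let home be $-5\epsilon e$.
- If $\delta>\delta_1$, let $\epsilon=\min\{\delta_1,r\}$ and $m=1$, and let home be $o$.

**Creating an error.** We claim that from home, whatever the current decision, the adversary can reach a round $i_0\le m$ with
$$E_{i_0}\ge\epsilon,\qquad P_{i_0}\ge i_0\delta/10.\tag{13}$$
For $\delta>\delta_1$, one of the targets $o\pm\delta e$ gives $P_1\ge\delta$. Both are within $\max\{0,\delta-r\}$ of $\mathcal K$, so (13) holds.

For $\delta\le\delta_1$, fix a unit vector $e'\perp e$ and play
$$y_i=\Big(\frac{i\delta}2-5\epsilon\Big)e\pm\frac\delta4e',$$
with the sign chosen so that $|\langle p_i,e'\rangle|\ge\delta/4$. These moves are legal. For small $\delta_1$ we have $m\le9\epsilon/\delta$. For $i\le m$ it follows that $\|y_i\|\le6\epsilon$ and $\langle e,y_i\rangle\le-\epsilon/2$, so $y_i\in B(o,r)$. It thus suffices to find $i\le m$ with $P_i\ge\epsilon$.

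Suppose there is none. Then $\|x_i\|\le7\epsilon$ and $\|p_i/P_i-e\|\ge\delta/(4\epsilon)$ for all $i\le m$. By (12), for small $\delta_1$,
$$\|v_i\|\ge\frac{r\delta}{8\epsilon}\ge14\epsilon,\qquad\|w_i\|\ge\frac{\|v_i\|}2,\qquad\gamma_i\le\epsilon\Big(\frac{2\|v_i\|^2}r+7\epsilon\Big).$$
By (3), a descent rule has $\sigma_i\le2\gamma_i/\|w_i\|^2$. Since $\langle e,v_i\rangle\le0$, we obtain
$$\langle e,x_{i+1}-x_i\rangle\le7\epsilon\sigma_i\le\frac{112\epsilon^2}r+\frac{25088\,\epsilon^5}{r^2\delta^2}\le\frac\delta4.$$
The last inequality uses $25088/12^5<1/8$ and $\epsilon^2=o(\delta)$. On the other hand, $P_1,P_m<\epsilon$ imply
$$\langle e,x_m-x_1\rangle>(m-1)\delta/2-2\epsilon\ge(m-1)\delta/4.$$
This contradiction proves the claim.

**Making the player pay.** A player could avoid progress by declining to correct the error, so the adversary must also punish waiting. Let $\xi=\epsilon\delta/(40(1+\ln N))$. An *attack* starts at home and follows the strategy above until (13) holds. From then on, it moves the target by $\delta$ directly away from the current decision in every round.

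The attack stops at the first $i$ for which its first $i$ rounds have total progress at least $\xi i$. The target then retraces its path home in $i$ rounds, and a new attack begins. Since progress is nonnegative, a stopped attack and its return have average progress at least $\xi/2$.

Consider an attack that has lasted $l\ge m$ rounds without stopping. Summation by parts gives $\sum_{i\le l}\pi_i/i\le\xi(1+\ln N)$. For $i\ge i_0$, let $\Delta_i=P_i-\|y_i-x_{i+1}\|\ge0$. Then
$$\Delta_iP_i\le\pi_i,\qquad P_{i+1}=P_i-\Delta_i+\delta,\qquad E_{i+1}\ge E_i-\Delta_i.$$

We show by induction on $j\le l$ that $\sum_{i=i_0}^j\Delta_i\le\epsilon/2$. If this holds up to $j-1$, then (13) gives $P_i\ge P_{i_0}/2+(i-i_0)\delta\ge i\delta/20$ for $i_0\le i\le j$. Hence
$$\sum_{i=i_0}^j\Delta_i\le\frac{20}\delta\,\xi(1+\ln N)=\frac\epsilon2,$$
as required. In particular $E_l\ge\epsilon/2$ and $P_l\ge l\delta/20$, so
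$$\pi_l+s(x_{l+1},y_l)^2=s_l^2\ge E_lP_l\ge\xi l.$$

At the horizon, only an unfinished attack of fewer than $m$ rounds is unaccounted for. For $N\ge2m$, the quantity in the lemma is therefore at least $\xi N/4$. ∎

## Conclusion and Future Work

We determined the regret of OFW and SC-OFW with line search on every strongly convex set of dimension at least two, and showed that other step-sizes are polynomially better on each of them. On smooth strongly convex sets, the best descent rules have exponents $5/8$ and $2/5$.

Our results do not determine the best exponents for descent rules on nonsmooth strongly convex sets. Theorem 2 also does not cover rules that may increase the surrogate. Finally, both new rules use the curvature of the set, which line search does not need, and it would be useful to remove this requirement.

## References

Aggarwal, V. 2026. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

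Altschuler, J. M.; and Parrilo, P. A. 2025. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.

Bach, F. 2015. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25(1).

Garber, D.; and Hazan, E. 2015. Faster rates for the Frank-Wolfe method over strongly-convex sets. In *ICML*.

Grimmer, B.; and Liu, N. 2026. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Grimmer, B.; Shu, K.; and Wang, A. L. 2024. Composing optimized stepsize schedules for gradient descent. arXiv preprint.

Halbey, J.; Deza, D.; Zimmer, M.; Roux, C.; Stellato, B.; and Pokutta, S. 2026. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378.

Hazan, E. 2016. Introduction to online convex optimization. *Foundations and Trends in Optimization* 2(3–4).

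Hazan, E.; and Kale, S. 2012. Projection-free online learning. In *ICML*.

Kalai, A.; and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Kretzu, B.; and Garber, D. 2021. Revisiting projection-free online learning: the strongly convex case. In *AISTATS*.

Mhammedi, Z. 2022. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470.

Pokutta, S. 2026. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621.

Sinha, M. 2026. Lower bounds for linear-oracle online learning. arXiv:2609.38375.

Wan, Y.; and Zhang, L. 2021. Projection-free online learning over strongly convex sets. In *AAAI*.

Weibel, J.; Gaillard, P.; Koolen, W.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

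Wirth, E.; Kerdreux, T.; and Pokutta, S. 2023. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. In *AISTATS*.

Zhang, Z.; and Jiang, R. 2024. Accelerated gradient descent by concatenation of stepsize schedules. arXiv preprint.

## Appendix

Lemmas 3 and 4 share one reduction. Cut the epoch into blocks of $k$ rounds, and let $\hat s_j$ be the first error in block $j$. Suppose that $k\delta\le\epsilon$ and
$$s_t\le\hat s_j+3\epsilon\ \text{ throughout block }j,\qquad\hat s_{j+1}\le\max\{3\epsilon,(1-k\delta/\epsilon)\hat s_j\}.\tag{14}$$
Then $\hat s_j\le3\epsilon+(1-k\delta/\epsilon)^{j-1}s_1$, and summing over the rounds gives (6). So it suffices to verify (14).

### Proof of Lemma 3

By (1), a damped step has $\sigma_t\le\|p_t\|/(2R)\le\gamma_t/\|w_t\|^2$. So (5) is a descent rule, and the error grows by at most $\delta$ per round. This gives the first part of (14). We also have $\|p_t\|\le T\delta$: for OFW this follows from descent, and for SC-OFW from $\Lambda\le T\delta$.

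**Damped steps shorten $w_t$.** Consider a damped round $t$ and drop its index. Let $P=\|p\|$ and $p'=p-\sigma w$. Descent and $\sigma\|w\|\le2R\sigma<P$ give $0<\|p'\|\le P$. Let $v'$ maximize $\langle p',\cdot\rangle$ over $\mathcal K$, and let $n,n'$ be the unit vectors along $p,p'$. Smoothness gives $v'-rn'+rn\in\mathcal K$. Together with (1), this yields
$$M:=\sigma\langle w,v-v'\rangle\ge\langle p,v-v'\rangle\ge\max\Big\{\frac P{2R}\|v-v'\|^2,\ \frac{Pr}2\|n-n'\|^2\Big\}.$$
Since $(1-\sigma)/\sigma=2R/P$,
$$\|v'-x_{t+1}\|^2=(1-\sigma)^2\|w\|^2-\frac{4R}PM+\|v-v'\|^2\le(1-\sigma)^2\|w\|^2-Rr\|n-n'\|^2.$$

Let $w_\perp$ be the component of $w$ orthogonal to $n$. In a damped round $0\le\langle n,w\rangle<\|w\|/2$, so $\|w_\perp\|^2\ge\frac34\|w\|^2$. Also
$$\|n-n'\|\ge\frac{\sigma\|w_\perp\|}P=\frac{(1-\sigma)\|w_\perp\|}{2R}.$$
With $\kappa=r/(12R)$, we obtain
$$\|v'-x_{t+1}\|^2\le\Big(1-\frac{3r}{16R}\Big)\|w\|^2\le(1-\kappa)^2\|w\|^2.$$

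Next, (1) and $\|p_{t+1}-p'\|\le\delta$ give
$$\frac{\|p_{t+1}\|}{2R}\|v_{t+1}-v'\|^2\le\langle p_{t+1}-p',v_{t+1}-v'\rangle\le\delta\|v_{t+1}-v'\|.$$
If round $t+1$ is also damped, then $\|v_{t+1}-v'\|\le\frac{2R}A\|w_{t+1}\|=\frac\kappa2\|w_{t+1}\|$. Consequently $\|w_{t+1}\|\le(1-\kappa/2)\|w_t\|$. But every damped round has $2R/T<A/T<\|w_t\|\le2R$. By the choice of $k$, every full block contains a line search round.

**Line search rounds reduce the error.** Consider such a round with $s_t\ge\epsilon$. By (3), (4), the test in (5) and the choice of $\epsilon$,
$$\pi_t\ge\min\Big\{\gamma_t,\frac{\gamma_t^2}{\|w_t\|^2}\Big\}\ge\frac{s_t^2}4\min\Big\{1,\frac{s_t^4}{A^2\delta^2}\Big\}\ge\frac{4k\delta}\epsilon s_t^2.$$
This step multiplies the error by at most $1-2k\delta/\epsilon$. Therefore
$$\hat s_{j+1}\le\max\{\epsilon,(1-2k\delta/\epsilon)\hat s_j\}+k\delta\le\max\{2\epsilon,(1-k\delta/\epsilon)\hat s_j\},$$
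which proves (14). ∎

### Proof of Lemma 4

Let $\zeta=Rk^2\delta^2/\epsilon$, and let $\mu^*=\tau k^\beta/\rho^2$ be the last scheduled step of a block. From (7), $k\ge2$ and $k^{4+3\beta}\le R/\delta$, we get
$$14k\delta\le\epsilon\le R,\qquad6k^{3/2}\zeta\le\epsilon^2,\qquad\frac{4k\delta}\epsilon\le\mu^*\le\frac{7k\delta}\epsilon\le\frac12.\tag{15}$$
The bounds on $\mu^*$ use $\epsilon/(3R)\le\tau\le\epsilon/(2R)$.

Let $H_j$ be the list of the first $2^{j+1}-1$ scheduled steps. Then $H_0=(\tau)$ and $H_{j+1}=(H_j,S_j/\rho,H_j)$, where $S_j=\tau\rho^j$ is the sum of $H_j$.

**FW as inexact gradient descent.** Number the rounds of one block from 1. Let $y$ be its first target, and put $\bar s_i=s(x_i,y)$. Define
$$L(x,v)=\tfrac12\|v-x\|^2-\tfrac12s(v,y)^2=\langle y-x,v-x\rangle-\tfrac12s(x,y)^2,$$
and let $\psi_i=\max_{v\in\mathcal K}L(x_i,v)$. Taking $v=\Pi(y)$ shows that $\psi_i\ge0$. For an active round $i$ and any $v\in\mathcal K$, (1) gives
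$$L(x_i,v_i)-L(x_i,v)\ge\frac\epsilon{2R}\|v_i-v\|^2-k\delta\|v_i-v\|\ge\frac\epsilon{4R}\|v_i-v\|^2-\zeta.\tag{16}$$
In particular $L(x_i,v_i)\ge\psi_i-\zeta$. Since $L(\cdot,v_i)$ is convex with gradient $-w_i$ at $x_i$, for every $l$ we have
$$\psi_l\ge\psi_i-\langle w_i,x_l-x_i\rangle-\zeta.\tag{17}$$

**The silver inequality.** Suppose that an interval $I$ of active rounds uses the steps $H_j$, and that the next round $l$ is also active. With $c_j=7\cdot2^{3j/2}-3$, we claim that
$$\Sigma(I):=\sum_{i\in I}\big(2\sigma_i(\psi_i-\psi_l)-\sigma_i^2\|w_i\|^2\big)\ge S_j^2\|w_l\|^2-c_jS_j\zeta.\tag{18}$$

For $j=0$, we have $I=\{i\}$ and $l=i+1$. Apply (16) with $v=v_l$, and use $L(x_l,v_l)\ge\psi_l-\zeta$ and $\frac\epsilon{2R}=\frac\tau{1-\tau}$. This gives
$$\begin{aligned}2(\psi_i-\psi_l)&\ge2\tau\langle w_i,w_l\rangle+\tau^2\|w_i\|^2+\frac\tau{1-\tau}\|w_l-(1-\tau)w_i\|^2-4\zeta\\&\ge\tau\|w_i\|^2+\tau\|w_l\|^2-4\zeta.\end{aligned}$$
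Multiplying by $\tau$ proves the base case.

For the step from $j$ to $j+1$, split $I$ into $I_1$, a middle round $m$, and $I_2$. Write
$$S=S_j,\qquad\mu=S/\rho,\qquad\Delta=\psi_m-\psi_l,\qquad U=x_l-x_{m+1}.$$
Expanding $\|U\|^2$ gives
$$\sum_{i\in I_2}2\sigma_i\langle w_i,x_l-x_i\rangle=\|U\|^2+V,\qquad\sum_{i\in I_2}2\sigma_i\langle w_i,x_i-x_{m+1}\rangle=\|U\|^2-V,$$
where $V=\sum_{i\in I_2}\sigma_i^2\|w_i\|^2$. Sum (17) over $i\in I_2$ with weights $2\sigma_i$, first as written and then with $m$ in place of $l$. Also apply (17) with $i=m$. The three results are
$$\begin{aligned}\|U\|^2&\ge\Sigma(I_2)-2S\zeta,\\2S\Delta&\ge\Sigma(I_2)+\|U\|^2+2\mu\langle w_m,U\rangle-2S\zeta,\\\langle w_m,U\rangle&\ge\Delta-\mu\|w_m\|^2-\zeta.\end{aligned}$$
Substituting the first and third into the second, and using $2S+\mu=\rho S$, we get
$$(S-\mu)\Delta\ge\Sigma(I_2)-\mu^2\|w_m\|^2-\rho S\zeta.$$
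Since $S+\mu=\rho(S-\mu)$ and $1+2\rho=\rho^2$, the induction hypothesis gives
$$\begin{aligned}\Sigma(I)&=\Sigma(I_1)+\Sigma(I_2)-\mu^2\|w_m\|^2+2(S+\mu)\Delta\\&\ge\big(\Sigma(I_1)-S^2\|w_m\|^2\big)+\rho^2\Sigma(I_2)-2\rho^2S\zeta\\&\ge S_{j+1}^2\|w_l\|^2-(2\sqrt2\,c_j+2\rho)S_{j+1}\zeta.\end{aligned}$$
As $2\sqrt2\,c_j+2\rho\le c_{j+1}$, this proves (18).

**Contraction.** In an active round, the second formula for $L$ gives
$$\bar s_i^2-\bar s_{i+1}^2\ge\sigma_i(2\psi_i+\bar s_i^2-2\zeta)-\sigma_i^2\|w_i\|^2.$$
Call $2^{j+1}$ consecutive active rounds a *run* if their steps are $H_j$ followed by $\mu=S_j/\rho$. Let $a$ and $l$ be its first and last rounds. The last inequality, (18) and $\psi_l\ge0$ yield
$$\bar s_l^2\le\bar s_a^2-S_j^2\|w_l\|^2+(c_j+2)S_j\zeta,\qquad\bar s_{l+1}^2\le(1-\mu)\bar s_l^2+\mu^2\|w_l\|^2+2\mu\zeta.$$
We have $\mu\le\mu^*\le\frac12$, so $(1-\mu)S_j^2\ge\mu^2$. Also $\rho(c_j+2)+2\le7\rho(k/2)^{3/2}\le6k^{3/2}$. By (15),
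$$\bar s_{l+1}^2\le(1-\mu)\bar s_a^2+\mu\epsilon^2.\tag{19}$$

It remains to check (14). By binary expansion, an active prefix of even length is a concatenation of runs. Thus (19) gives $s_i\le\max\{s_1,\epsilon\}+k\delta$ in every active odd round. Such a round takes a descent step, since $\tau\le\|p_i\|/(2R)$, so the next error is larger by at most $\delta$. From the first inactive round through the first round of the next block, the decision is unchanged and the error is at most $\epsilon+k\delta$. This proves the first part of (14), and the second part for blocks with an inactive round.

A fully active block is a run with $\mu=\mu^*$. If $s_1<2\epsilon$, then $s_{k+1}\le3\epsilon$. Otherwise, (19) and (15) give
$$s_{k+1}\le\Big(1-\frac38\mu^*\Big)s_1+k\delta\le\Big(1-\frac{k\delta}\epsilon\Big)s_1.\qquad∎$$

### Proof of Corollary 1

For the lower bound, take $y=b=0$ in the coordinates of Lemma 6. Start at $-Q_0e$ with $0<Q_0<\ell_0/2$, and apply that lemma repeatedly with $\ell=Q$. Each new point $-Pn$ lies in $X_P$ as long as $P\le\ell_0$, and
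$$P\le2Q,\qquad P^2-Q^2\ge\frac{Q^3}{200R},\qquad\frac1Q-\frac1P\le\frac{64R}{r^2}.$$
So the norm eventually enters $[\ell_0/2,\ell_0]$, and we stop there. Read forwards, this is a line search trajectory with
$$\frac1{\|x_t\|}\le\frac2{\ell_0}+\frac{64Rt}{r^2}.$$
Its length tends to infinity as $Q_0\to0$. The line search map is continuous on $\mathcal K\setminus\{0\}$, since there the oracle's answer is unique and differs from $x$. Hence any limit point of the starting points generates a trajectory that satisfies this bound for all $t$.

For the upper bound, the target is fixed, so (16)–(19) hold with $\zeta=0$ for any $\epsilon>0$, with $\tau=\epsilon/(\epsilon+2R)$, provided $\mu^*\le\frac12$. Choose the largest such power of two $k$. Then $\mu^*>\frac15$ and $k=O((1+R/\epsilon)^{1/\beta})$. Each block either ends with error at most $\epsilon$, or multiplies $s^2-\epsilon^2$ by at most $\frac45$. So $O(1)$ blocks reduce the error from $4\epsilon$ to $2\epsilon$. Halving $\epsilon$ repeatedly gives gap $O(\epsilon^2)$ after $O(\epsilon^{-1/\beta})$ steps. ∎
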